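# Which Outliers Can Cause Which?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outliers are scored by randomness deficiency, a mechanism that works normally and is independent of its input cannot turn a weak outlier into a strong one. We ask whether this is the only obstruction: given two observations and their marginal distributions, can the stronger outlier always be the cause of the weaker? If mechanisms are given by probability tables, the answer is yes, up to an additive constant. More generally, we determine the least joint deficiency compatible with $k$ marginals, up to a term $\log\log k$ that cannot be removed. On polytrees, jumps in marginal scores turn out to be exactly the blame that the marginals force on each mechanism. If mechanisms are given by shortest programs, the answer is no, because a separate conservation law holds for every bound on the complexity of tests. We give an exact criterion for this case as well.

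## 1 Introduction

Root cause analysis explains some anomalies as consequences of others. If $X$ causes $Y$ and both observations $x,y$ are unusual, one possible explanation is that something went wrong at $X$, while the mechanism from $X$ to $Y$ worked as usual. Often we know how each variable is normally distributed, but do not know the mechanism. We would then like to know exactly when this explanation is available.

### 1.1 Conservation of outlier scores

Ebtekar, Wang and Janzing (2025) score an observation by its randomness deficiency $\delta$. Under the algorithmic Markov condition of Janzing and Schölkopf (2010), they decompose the joint score into scores of the mechanisms. It follows that $\delta(y)\le\delta(x)+O(1)$ whenever $x$ is the only root cause. Unlike the conservation law of Levin (1984), their law allows arbitrarily complex mechanisms, provided these carry no information about $x$.

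In a footnote, they describe anomalies as a resource and $\delta$ as a monotone. This suggests our question: **is $\delta$ a complete monotone, so that every outlier can cause every weaker one?**

### 1.2 Root causes from marginal scores

Orchard et al. (2025) locate root causes in polytrees by comparing each node's marginal score with the score of its parents. Under a typicality assumption, an increase is a lower bound on the score of the mechanism. Orchard, Faller and Janzing (2026) use related bounds to falsify causal graphs. These works use scores derived from p-values. For universal scores, our question asks whether such comparisons extract all the evidence that the marginals contain.

### 1.3 Limitations of current results

**Known converses have a different unknown.** The "no randomness from nothing" theorem fixes a map and an output, and finds a random input (see Rute, 2016). Bienvenu, Hoyrup and Shen (2017) prove quantitative versions, including one for closed relations. We fix both observations and both distributions, and look for the mechanism.

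**Transport duality is not effective.** R. Wang (2025) uses optimal transport duality to show that weighted averaging is the only admissible way to merge arbitrarily dependent e-values. Universal tests, however, are only approximated from below, and optimal dual solutions need not increase along the approximation.

**Known invariances need simple maps.** Vereshchagin and Vitányi (2004) describe how the fit of a statistical model depends on its complexity, and show that this dependence survives simple total recodings of the data. This does not cover complex mechanisms.

### 1.4 Our contributions

The answer depends on how a mechanism is presented. Section 3 treats tables and proves the converse for all observations, with extensions to many variables, continuous variables and causal networks. Section 4 treats shortest programs, which is the convention of Ebtekar et al. There we find new conservation laws, an exact criterion, and a pair on which the two conventions differ by essentially the full length of the data. Section 2 fixes the definitions. Proofs, with credit for the techniques they borrow, are in the supplementary material.

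## 2 Key ingredients

### 2.1 Notions from algorithmic information theory

Except in Theorem 3.3, marginals are strictly positive rational distributions on finite sets of strings. Their tables are background knowledge, supplied to the universal prefix-free machine in every computation. We write $K$ for the resulting complexity, and $w^*$ for the first shortest program for $w$. Logarithms are binary and $a_+=\max(a,0)$. An observation $x$ with marginal $P$ has score
$$\delta(x)=-\log P(x)-K(x).$$

The symbols $\stackrel+=$ and $\stackrel+\le$ hide additive constants that do not depend on the marginals, observations or mechanisms. Fix an integer $n\ge2$ such that all marginal probabilities are at least $2^{-n}$; then $K(x)\stackrel+\le n$. The symbols $\approx$ and $\lesssim$ hide $O(\log n)$ terms. For uniform marginals on $n$-bit strings, the background amounts to knowing $n$.

We use two standard facts, which also hold with extra conditions (Li and Vitányi, 2019).

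- **Coding theorem.** If weights $\mu(z\mid w)$ are lower semicomputable and sum over $z$ to at most 1, then $K(z\mid w)\stackrel+\le-\log\mu(z\mid w)$. The sum need only be bounded for the $w$ at hand, since an enumeration can be stopped before it exceeds 1.
- **Chain rule.** $K(w,z)\stackrel+=K(w)+K(z\mid w^*)$, where $w^*$ is equivalent to $(w,K(w))$.

The mutual information is $I(z:w)=K(z)-K(z\mid w^*)$.

### 2.2 Couplings and mechanisms

A *coupling* is a joint distribution with the prescribed marginals. Given the table of a rational coupling $W$, a joint observation $z$ has score
$$\delta(z\mid W)=-\log W(z)-K(z\mid W).$$

For two marginals $P,Q$, a *mechanism* is a rational stochastic matrix $M$ with $\sum_uP(u)M(v\mid u)=Q(v)$ for all $v$. Mechanisms correspond to rational couplings through $W(u,v)=P(u)M(v\mid u)$.

### 2.3 What an explanation leaves unexplained

**Definition 2.1 (Residual).** For observations $x,y$ and a mechanism $M$, let
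$$r(M)=K(x)-K(x,y\mid M)-\log M(y\mid x).$$
Define $r^*(M)$ in the same way, with $K(x,y\mid M^*)$ in place of $K(x,y\mid M)$. Both are infinite if $M(y\mid x)=0$.

By the chain rule,
$$r^*(M)\stackrel+=I(x:M)+\big[-\log M(y\mid x)-K(y\mid (x,M)^*)\big].$$
Both terms are nonnegative up to a constant. The first measures how much $M$ is tuned to its input, in violation of the algorithmic Markov condition. The second is the conditional deficiency of Ebtekar et al. The residual $r$ splits likewise, into $K(x)-K(x\mid M)$ and $-\log M(y\mid x)-K(y\mid x,K(x\mid M),M)$.

So a negligible residual means that $M$ is independent of $x$ and worked normally. We say that $x$ *can cause* $y$ if such an $M$ exists.

Since $M$ and $K(M)$ determine $M^*$,
$$r(M)\stackrel+\le r^*(M)\stackrel+\le r(M)+K(K(M)).\tag{1}$$
The last term is $O(\log n)$ if $K(M)$ is polynomial in $n$. A table can be exponentially complex, however, and then the star matters.

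## 3 A Converse to Randomness Conservation

We begin with a single cause and its effect.

**Theorem 3.1 (Every outlier can cause every weaker one).** For all $P,Q,x,y$,
$$\min_M r(M)\stackrel+=\big(\delta(y)-\delta(x)\big)_+.$$
If $P=Q$ is uniform, the minimum can be restricted to permutations.

The lower bound is the conservation law. The upper bound says that no other feature of $x$ or $y$, and no relation between them, can refute the explanation.

**Example 1 (Uniform distribution).** For any $n$-bit strings with $K(x)\le K(y)$, there is a permutation $\sigma$ of $\{0,1\}^n$ with $\sigma(x)=y$ and $K(x\mid\sigma)\stackrel+=K(x)$. The obvious candidates fail in general. Transposing two distinct strings reveals both, and translation by $x\oplus y$ reveals a string that may depend on $x$.

For $k$ marginals $P_1,\dots,P_k$ and $x=(x_1,\dots,x_k)$, define
$$\Delta(x)=\log\sum_{i=1}^k\frac{2^{-K(i,x_i)}}{P_i(x_i)}.$$
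This score averages tests that each inspect one variable. It lies within $\log k+O(1)$ of $\max_i\delta(x_i)$.

**Theorem 3.2 (Least joint score).** For all $k\ge2$, all marginals and all $x$,
$$\Delta(x)\ \stackrel+\le\ \min_W\delta(x\mid W)\ \stackrel+\le\ \Delta(x)+\log\log k,$$
with constants independent of $k$. Some vertex of the polytope of couplings satisfies the upper bound. For every $k$, there are binary marginals and an observation for which the upper bound is an equality up to a constant.

The proof uses an effective form of Kantorovich duality. A test that is valid under every coupling is dominated by a sum of tests of single variables. We construct this sum online, as the test is enumerated, and $\log\log k$ is the cost of doing so.

The constants do not depend on the discretization, and the argument also works at infinite precision. Let $\mathbf d(\cdot\mid W)$ be the logarithm of the universal uniform expectation-bounded test on infinite binary sequences (Bienvenu et al., 2011). It is defined for noncomputable measures too, and a sequence is called random when its value is finite.

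**Theorem 3.3 (Continuous variables).** Let $P,Q$ be measures on infinite binary sequences whose cylinder probabilities are positive, rational and exactly computable. Then, with a constant depending on $P,Q$,
$$\inf_W\mathbf d(x,y\mid W)\stackrel+=\max\{\mathbf d(x\mid P),\mathbf d(y\mid Q)\},$$
where $W$ ranges over all couplings. In particular, any two Martin-Löf random sequences are jointly random under some coupling.

Now fix a DAG on $k$ nodes, and allow constants to depend on it. A network $\mathcal M$ consists of rational tables $M_j(x_j\mid \mathrm{pa}_j)$, which may share information with one another. Write $P_{\mathcal M}$ for its distribution, and put
$$\begin{aligned}
\delta_{\mathcal M}(x_j\mid \mathrm{pa}_j)&=-\log M_j(x_j\mid \mathrm{pa}_j)-K(x_j\mid \mathrm{pa}_j,\mathcal M),\\
\delta_{\mathcal M}(\mathrm{pa}_j)&=-\log P_{\mathcal M}(\mathrm{pa}_j)-K(\mathrm{pa}_j\mid\mathcal M).
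\end{aligned}$$
Call $\mathcal M$ *compatible* with $x$ if it has the prescribed marginals, $P_{\mathcal M}(x)>0$, and $K(x\mid\mathcal M)\approx K(x)$.

**Theorem 3.4 (Score jumps are the least possible blame).** Every compatible network satisfies
$$\delta_{\mathcal M}(x_j\mid \mathrm{pa}_j)\gtrsim\big(\delta(x_j)-\delta_{\mathcal M}(\mathrm{pa}_j)\big)_+\quad\text{for all }j.$$
For all marginals and every $x$, some compatible network satisfies this with $\approx$ at all nodes simultaneously.

Suppose further that the DAG is a polytree and $K(\mathrm{pa}_j)\approx\sum_{i\to j}K(x_i)$, as the algorithmic Markov condition requires. Then the bound is, up to $O(\log n)$,
$$\Big(\delta(x_j)-\sum_{i\to j}\delta(x_i)\Big)_+,$$
which does not depend on $\mathcal M$.

Thus, on a polytree, an analyst who knows only the marginals can establish no more blame from the raw observations than from their $k$ marginal scores.

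## 4 Mechanisms given by shortest programs

For $r^*$, the converse still holds for typical anomalies produced by a simple process.

**Proposition 4.1 (Simple anomalous regimes).** For every rational distribution $R$ on pairs, there is a mechanism $M$ computable from $R$ with the following property. For each $c\geq 0$, with probability at least $1-2^{-c}$ over $(x,y)\sim R$,
$$r^*(M)\stackrel+\le\big(\delta(y)-\delta(x)\big)_++K(R)+c.$$

For arbitrary observations there are further obstructions. An *e-test* for $P$ is here a nonnegative rational table $E$ with $\sum_uP(u)E(u)\le1$. Define the score visible to tests of complexity at most $s$ by
$$\delta_s(x)=\max\{\log E(x)-K(E):K(E)\le s\}.$$
This is a version of the minimum description length function of Vereshchagin and Vitányi (2004), stated for tests. It is nondecreasing in $s$, and the coding theorem gives $\delta_s\stackrel+\le\delta$. The test concentrated on $x$ gives equality once $s\ge K(x)+O(1)$.

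**Theorem 4.2 (Obvious outliers have obvious causes).** For every mechanism $M$ and every $s\ge0$,
$$\delta_s(y)\lesssim\delta_{s'}(x)+r^*(M),\qquad s'=\max\{s,\,I(x:M)\}+O(\log n).$$

For large $s$ this recovers the bivariate law of Ebtekar et al., at logarithmic precision. For small $s$, pulling a test back through $M$ would give the budget $s+K(M)$. The theorem removes all dependence on $K(M)$.

**Example 2 (A strong outlier that cannot cause a weak one).** Take uniform marginals on $n$-bit strings, with $4\mid n$. We use the construction of nonstochastic strings by Shen (1983). The function $\sum_{K(E)\le n/2}2^{-K(E)}E$ has mean at most 1. Let $x$ be the first string at which it is at most 1, so that $\delta_{n/2}(x)\le0$. The number of halting programs of length at most $n/2$ determines $x$, so $\delta(x)\gtrsim n/2$.

Let $y$ consist of $n/4$ zeros followed by incompressible bits. Then $\delta(y)\approx\delta_s(y)\approx n/4$ for a constant $s$. Every mechanism has $r^*(M)\gtrsim n/4$. This follows from Theorem 4.2 if $s'\le n/2$, and from $r^*(M)\gtrsim I(x:M)$ otherwise.

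The next theorem decides all cases.

**Theorem 4.3 (Exact criterion).** For all $P,Q,x,y$,
$$\min_Mr^*(M)\approx\min_M\{K(M)-\log M(y\mid x)\}-K(y\mid x).$$
If $P=Q$ is uniform, the minimum on the right can be replaced by the least complexity of a permutation that sends $x$ to $y$.

So $x$ can cause $y$ exactly when some mechanism gives an optimal two-part description of $y$ from $x$. The minimum on the right is at most $n+O(1)$, as $M(v\mid u)=Q(v)$ shows. Under this convention, mechanisms of greater complexity are never needed.

**Corollary 4.4 (The converse needs exponentially complex mechanisms).** For uniform marginals on $n$-bit strings, there are $x,y$ with $\delta(x)\stackrel+=\delta(y)\stackrel+=0$ such that every mechanism satisfies
$$r^*(M)\gtrsim n\qquad\text{and}\qquad r(M)\gtrsim n-\log K(M).$$

For this pair, the permutation from Theorem 3.1 must have complexity at least $2^n/n^{O(1)}$. This is optimal up to a polynomial factor, since any permutation can be listed in $n2^n$ bits. The pair also shows that the scores $\delta_s$, even taken together, do not decide whether $x$ can cause $y$.

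## 5 Conclusions

When every probability table is allowed as a mechanism, randomness deficiency alone decides which outliers can cause which. When mechanisms have polynomial complexity, or are presented by shortest programs, the complexity of the test that exposes an anomaly matters too, and Theorem 4.3 gives the criterion. The two answers agree on typical outputs of simple processes, but can differ by $n-O(\log n)$ bits on $n$-bit data. These results describe the limits of attribution from marginal distributions; they do not supply an algorithm for finding the mechanism.

# Supplementary Material

## A Effective Kantorovich duality

We treat finite alphabets and the setting of Theorem 3.3 together. A *cell of level $s$* is a singleton in the first case, and a cylinder of length $s$ in the second.

**Lemma A.1.** Let $t\ge0$ be lower semicomputable, with $\int t\,dW\le1$ for every coupling $W$ of $P_1,\dots,P_k$. Then there are functions $f_i\ge0$, lower semicomputable uniformly in $t$ and the marginals, such that
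$$t(x)\le4\sum_if_i(x_i),\qquad \sum_i\int f_i\,dP_i\le4\ln(1+4k).$$

The construction adapts the multiplicative updates used for online covering problems (Buchbinder and Naor, 2009; Gupta and Nagarajan, 2014).

*Proof.* Write $t=\sup_st_s$ for a computable nondecreasing sequence of nonnegative rational functions, with $t_s$ constant on products of level-$s$ cells.

*Construction.* Start with $f_i=0$. At stage $s$, visit each tuple $(a_1,\dots,a_k)$ of level-$s$ cells. Let $T$ be the value of $t_s$ there, let $p=\min_iP_i(a_i)$, and let $u_i$ be the current value of $f_i$ on $a_i$. While $\sum_iu_i<T/4$, replace every $u_i$ by
$$u_i'=u_i+\frac p{P_i(a_i)}\Big(u_i+\frac T{4k}\Big).$$
Each update increases $\sum_i u_i$ by at least $T/(4k)$, so each stage ends. The limits are lower semicomputable and satisfy the first inequality.

An update increases the *cost* $\sum_i\int f_i\,dP_i$ by at most $pT/2$. Since $u_i'\le 2u_i+T/(4k)$, it also satisfies
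$$\sum_iu_i'\le\frac{3T}4,\qquad u_i'+\frac T{4k}\le2\Big(u_i+\frac T{4k}\Big).\tag{2}$$

*A comparison solution.* Fix a stage $S$. Any coupling of the distributions of level-$S$ cells extends to a coupling of the $P_i$, by taking the product of the conditional measures inside each product cell. Finite linear programming duality therefore gives functions $g_i$, constant on level-$S$ cells, with
$$\sum_ig_i(x_i)\ge t_S(x),\qquad\sum_i\int g_i\,dP_i\le1.$$
Their minima have a nonnegative sum. After adding constants that sum to zero, we may assume that all $g_i\ge0$.

*The potential.* Put $\phi(f,0)=0$ and, for $g>0$,
$$\phi(f,g)=\int_0^{\min(f,g)}\frac{g\,dv}{v+g/(4k)}\ \le\ g\ln(1+4k).$$
Then $\Phi=\sum_i\int\phi(f_i,g_i)\,dP_i$ starts at zero and stays at most $\ln(1+4k)$. None of its terms ever decreases.

Consider an update at a stage $s\le S$. Let $\gamma_i=\min(T,\min_{a_i}g_i)$, so that $\sum_i\gamma_i\ge T$. By (2), the indices with $\gamma_i>u_i'$ contribute at least $T/4$ to this sum. For such an index, throughout $a_i$ and for $u_i\le v\le u_i'$, we have $v<g_i$ and
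$$\frac{g_i}{v+g_i/(4k)}\ge\frac{\gamma_i}{u_i'+\gamma_i/(4k)}\ge\frac{\gamma_i}{2(u_i+T/(4k))}.$$
Multiplying by $P_i(a_i)(u_i'-u_i)$ shows that the $i$-th term of $\Phi$ gains at least $p\gamma_i/2$. Hence $\Phi$ gains at least $pT/8$, which is at least a quarter of the increase in cost.

The cost after stage $S$ is therefore at most $4\ln(1+4k)$. Monotone convergence completes the proof. ∎

**Proof of Theorem 3.2.** *Lower bound.* For a coupling $W$, the weights $W(x)2^{\Delta(x)}$ are lower semicomputable from $W$. Their sum is $\sum_{i,a}2^{-K(i,a)}\le1$. The coding theorem gives $\Delta(x)\stackrel+\le\delta(x\mid W)$.

*Upper bound.* The polytope of couplings has a computable finite list of rational vertices. Define
$$t(x)=\min\big\{2^{-K(x\mid W)}/W(x): W\text{ is a vertex with }W(x)>0\big\}.$$
Such a vertex exists because the product coupling is positive. The function $t$ is lower semicomputable. By Kraft's inequality, its mean is at most 1 under each vertex, and hence under each coupling.

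Apply Lemma A.1. The coding theorem, applied to the weights $P_i(a)f_i(a)/(4\ln(1+4k))$ on pairs $(i,a)$, gives
$$f_i(a)\le O(\log k)\,2^{-K(i,a)}/P_i(a).$$
Therefore $\log t(x)\stackrel+\le\Delta(x)+\log\log k$.

*Sharpness.* We use the halving adversary familiar from online covering. Let $P_i(0)=1/k$ on $\{0,1\}$, let $L=\lfloor\log k\rfloor$, and start with a set $S$ of $2^L$ indices. Enumerate the weights $2^{-K(i,0)}$ from below. Whenever the enumerated weight of $S$ exceeds $2/L$, split $S$ into two halves of equal size and discard the currently heavier one.

Each discarded half has weight above $1/L$. So there are at most $L-1$ halvings, and $|S|\ge2$ throughout. The final set $S$ has weight at most $2/L$.

Let $t(z)=k$ if $z$ vanishes on the final $S$, and $t(z)=0$ otherwise. This function is lower semicomputable because $S$ only shrinks, and its mean is at most 1 under every coupling. Let $x$ have its zeros exactly on $S$. The coding theorem, applied to $Wt$, gives $\log k\stackrel+\le\delta(x\mid W)$ for every $W$. On the other hand,
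$$2^{\Delta(x)}\le 2k/L+2\le4k/L.$$
The gap is at least $\log L-O(1)$. ∎

**Proof of Theorem 3.1.** If $W$ corresponds to $M$, then $r(M)\stackrel+=\delta(x,y\mid W)-\delta(x)$. Apply Theorem 3.2 with $k=2$, where $\Delta(x,y)\stackrel+=\max\{\delta(x),\delta(y)\}$. For equal uniform marginals, the vertices correspond to permutations by Birkhoff's theorem. ∎

**Proof of Theorem 3.3.** We use the following result of Bienvenu et al. (2011). If $\mathcal C$ is a nonempty effectively closed class of measures on Cantor space, then $\inf_{W\in\mathcal C}2^{\mathbf d(\cdot\mid W)}$ is lower semicomputable. Up to a constant factor, it is the largest nonnegative lower semicomputable function with mean at most 1 under every member of $\mathcal C$.

The classes $\{P\}$ and $\{Q\}$ are effectively closed. So is the class of couplings, since a wrong marginal is witnessed on a cylinder. The function $\frac12(2^{\mathbf d(x\mid P)}+2^{\mathbf d(y\mid Q)})$ has mean at most 1 under every coupling, which gives the lower bound.

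For the upper bound, apply Lemma A.1 to $t=\inf_W2^{\mathbf d(\cdot\mid W)}$. Maximality for $\{P\}$ and $\{Q\}$ gives $f_1(x)=O(2^{\mathbf d(x\mid P)})$ and $f_2(y)=O(2^{\mathbf d(y\mid Q)})$. ∎

## B Constructing mechanisms with prescribed marginals

The next lemma is the Metropolis–Hastings acceptance rule, applied to two distributions.

**Lemma B.1.** Let $\alpha(v\mid u)$ and $\beta(u\mid v)$ be nonnegative rational tables, each summing to at most 1 over its first argument. From them one can compute a rational coupling of $P,Q$ with
$$W(u,v)\ge\min\{P(u)\alpha(v\mid u),\ Q(v)\beta(u\mid v)\}.$$

*Proof.* The right side has marginals $S_1\le P$ and $S_2\le Q$, and total mass $m\le1$. If $m<1$, add $(P-S_1)\otimes(Q-S_2)/(1-m)$. ∎

**Proof of Theorem 3.4.** Let $\mathcal M$ be compatible. For sets of nodes $S,T$, expand
$$K(x)\approx K(x_T)+K(x_S\mid x_T)+K(x\mid x_S,x_T),$$
and do the same conditionally on $\mathcal M$. Conditioning increases no term by more than a constant, and changes the total by $O(\log n)$. Hence $K(x_S\mid x_T,\mathcal M)\approx K(x_S\mid x_T)$, and we may drop $\mathcal M$ from these conditions.

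*Lower bound.* Write $u=\mathrm{pa}_j$ and $v=x_j$. The coding theorem, applied to the distribution of $v$ given $u$ and to that of $u$ given $v$, gives
$$-\log M_j(v\mid u)\gtrsim\max\Big\{K(v\mid u),\ K(u\mid v)+\log\frac{P_{\mathcal M}(u)}{P_j(v)}\Big\}.\tag{3}$$
Subtract $K(v\mid u)$, and use $K(u\mid v)-K(v\mid u)\approx K(u)-K(v)$. The result is the claimed inequality.

*Attainment.* It suffices to find a compatible network that reverses (3) at every node. We use a finite form of the randomness-preserving basis theorem (Downey et al., 2005; Reimann and Slaman, 2015).

Let $L$ be a computable bound on $K(v\mid u)$ and $K(u\mid v)$, over all nodes $j$, parent values $u$ and node values $v$. A *candidate* $c$ assigns to each node tables $\alpha_j,\beta_j$ as in Lemma B.1, with entries in $\{1,2^{-1},\dots,2^{-L}\}$. The candidates form a computable finite list.

From $c$, build a network $\mathcal M_c$ in topological order. At node $j$, apply Lemma B.1 to the already constructed distribution of the parents and to $P_j$, and take the resulting conditional distribution. All probabilities are positive, and all node marginals are as prescribed.

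Call $c$ *good* if $\alpha_j(v\mid u)\ge2^{-K(v\mid u)}$ and $\beta_j(u\mid v)\ge2^{-K(u\mid v)}$ for all $j,u,v$. A good candidate exists by Kraft's inequality, and its network reverses (3). The candidates that are not good can be enumerated. Therefore
$$\mu(z)=\min_{c\text{ good}}2^{-K(z\mid\mathcal M_c)}$$
is lower semicomputable: minimize the current approximations over the candidates not yet eliminated. Also $\sum_z\mu(z)\le1$. By the coding theorem, some good $c$ has $K(x)\stackrel+\le K(x\mid\mathcal M_c)$. Its network is compatible.

*Polytrees.* The parents of a node have disjoint sets of ancestors, so $P_{\mathcal M}(\mathrm{pa}_j)=\prod_{i\to j}P_i(x_i)$. With the assumption on $K(\mathrm{pa}_j)$, this gives $\delta_{\mathcal M}(\mathrm{pa}_j)\approx\sum_{i\to j}\delta(x_i)$. ∎

**Proof of Proposition 4.1.** Apply Lemma B.1 to the two conditional distributions of $R$, taken as zero where undefined. Let $M$ correspond to the resulting $W$. On the support of $R$,
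$$\log\frac{R(x,y)}{W(x,y)}\le\max\Big\{\log\frac{R_X(x)}{P(x)},\log\frac{R_Y(y)}{Q(y)}\Big\}\stackrel+\le\max\{\delta(x),\delta(y)\}+K(R).$$
By Kraft's and Markov's inequalities, $K(x,y\mid M^*)\ge-\log R(x,y)-c$ with probability at least $1-2^{-c}$. Substitute both bounds into $r^*(M)=-\log W(x,y)-K(x,y\mid M^*)-\delta(x)$. ∎

## C Conservation with bounded test complexity

Two applications of the chain rule give
$$r^*(M)\approx K(M)-\log M(y\mid x)-K(M,y\mid x).\tag{4}$$
The logarithmic error comes only from dropping $K(x)$ as a condition, so it does not depend on $M$.

We group programs using the binary digits of the halting probability. This is a form of the standard descriptions of algorithmic statistics (see Vereshchagin and Shen, 2017).

Enumerate the halting programs as $p_1,p_2,\dots$, give $p_i$ the weight $2^{-|p_i|}$, and let $\omega$ be the total weight. Let $\omega_j$ be the largest multiple of $2^{-j}$ strictly below $\omega$. Let $N_j$ be the least $N$ such that the first $N$ programs weigh at least $\omega_j$; thus $N_0=0$. *Batch $j$* consists of the programs with $N_{j-1}<i\le N_j$. Put $z_j=(j,\omega_j)$.

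**Lemma C.1.**

1. Batches $j,j+1,\dots$ have total weight at most $2^{1-j}$. Hence a program $p$ lies in a batch numbered at most $|p|+1$.
2. Batches $1,\dots,j$ are computable from $z_j$, and $K(z_j)=j+O(\log (j+2))$.
3. The pair $z_j$ is computable from $j$ and any $N\ge N_j$.

*Proof.* The first claim follows from $\omega-\omega_{j-1}\le2^{1-j}$.

For the second, rounding $\omega_j$ down gives all earlier $\omega_l$, and hence the batches. These contain every program shorter than $j$, so from $z_j$ one can print a string of complexity at least $j$. This bounds $K(z_j)$ from below, and its $j$ binary digits bound it from above.

For the third, the first $N$ programs have weight in $[\omega_j,\omega_j+2^{-j})$, so it suffices to round down. ∎

**Proof of Theorem 4.2.** We may assume that $d=\delta_s(y)$ and $r^*=r^*(M)$ are finite. Let $E$ attain $d$, and put
$$h=\lfloor d-r^*-C\log n\rfloor$$
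for a large constant $C$. If $h<0$, the constant test for $x$ proves the claim. So assume $h\ge0$. Since $E(y)\le2^n$, we then have $h\le n$ and $K(E)\le n$. By increasing $C$, we may also assume that $n$ is large.

Define
$$F_N(u)=\sum_{i,i'\le N}2^{-|p_i|-|p_{i'}|}\sum_vM_i(v\mid u)E_{i'}(v).$$
Here $p_i$ ranges over programs that print a mechanism $M_i$, and $p_{i'}$ over programs that print an e-test $E_{i'}$ for $Q$. Each inner sum is an e-test for $P$. Let $N^\circ$ be the larger of the indices of $M^*$ and $E^*$.

*Step 1: $F_{N^\circ}(x)>2^h$.* Given $x$ and $h$, increase $N$ for as long as $F_N(x)\le2^h$. Divide each term $(i,i',v)$ of $F_N(x)$ by $2^h$, and add it to the weight of the pair $(M_i,v)$. These weights are lower semicomputable and sum to at most 1.

If the claim failed, $(M,y)$ would receive weight at least $2^{d-h-K(M)}M(y\mid x)$. The coding theorem and (4) would then give $r^*\ge d-h-O(\log n)$, with a constant independent of $C$. This contradicts the choice of $h$.

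*Step 2: the threshold is crossed in an early batch.* Let $N\le N^\circ$ be least with $F_N(x)>2^h$, and let $j$ be the batch of $p_N$. If $N$ is at most the index of $E^*$, then $j\le K(E)+1\le\min(s,n)+1$.

Otherwise, $N$ is at most the index of $M^*$. Put $m=\min(j-1,2n)$. The number $N$ is computable from $x,h$, and the index of $M^*$ is computable from $M^*$. Both are at least $N_m$, so Lemma C.1 gives $K(z_m\mid x)\approx0$ and $K(z_m\mid M^*)\approx0$. Therefore
$$K(x\mid M^*)\lesssim K(x\mid z_m)\approx K(x)-K(z_m)\approx K(x)-m.$$
Thus $m\lesssim I(x:M)\stackrel+\le n$. As $n$ is large, $m<2n$, so $m=j-1$.

In both cases, $j\le2n$ and $j\lesssim\max\{s,I(x:M)\}$.

*Step 3: extracting a simple test.* Let $G_l=F_{N_l}-F_{N_{l-1}}$. Each of its terms involves a program from batch $l$, so its mean under $P$ is at most $2^{2-l}$. Since $F_{N_j}(x)>2^h$, some $l\le j$ has $G_l(x)>2^h/j$.

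Now $E'=2^{l-2}G_l$ is an e-test computable from $z_l$. Hence $K(E')\lesssim l$, which is within the budget $s'$, and
$$\log E'(x)-K(E')\gtrsim h\gtrsim d-r^*.\qquad∎$$

## D The exact criterion

**Proof of Theorem 4.3.** The upper bound follows from (4) and $K(y\mid x)\stackrel+\le K(M,y\mid x)$.

For the lower bound, sum over the programs that print mechanisms to define
$$A=\sum_i2^{-|p_i|}M_i(y\mid x),\qquad l=\lfloor-\log A\rfloor.$$
The mechanism $M(v\mid u)=Q(v)$ shows that $0\le l\stackrel+\le n$. Given $x,y,l$, the weights $2^{l-K(M)}M(y\mid x)$ on mechanisms are lower semicomputable and sum to at most 1. Hence
$$K(M,y\mid x)\lesssim K(y\mid x)+K(M)-\log M(y\mid x)-l.$$
By (4), every mechanism has $r^*(M)\gtrsim l-K(y\mid x)$.

It remains to find a mechanism $M'$ with $K(M')-\log M'(y\mid x)\lesssim l$. We have $A>2^{-l-1}$, while the batches from $l+3$ onward contribute at most $2^{-l-2}$. So some batch $j\le l+2$ contributes at least $2^{-l-2}/(l+2)$.

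Let $M'$ be the average of the mechanisms printed in that batch, with weights proportional to $2^{-|p_i|}$. Mechanisms form a convex set, so $M'$ is a mechanism. Lemma C.1 gives
$$K(M')\lesssim j,\qquad M'(y\mid x)\ge2^{j-l-3}/(l+2),$$
as required.

For equal uniform marginals, every permutation is a mechanism. Conversely, let $M$ minimize $K(M)-\log M(y\mid x)$, and put $b=\lceil-\log M(y\mid x)\rceil\stackrel+\le n$. Since $M$ is doubly stochastic, its entries of size at least $2^{-b}$ form a bipartite graph of maximum degree at most $2^b$. By König's edge-coloring theorem, this graph is covered by $2^b$ permutations, which can be found from $M$ and $b$. One of them sends $x$ to $y$, and it has complexity $\lesssim K(M)+b$. ∎

**Proof of Corollary 4.4.** We adapt the game that Muchnik et al. (2010) use to separate total from ordinary conditional complexity.

Run all programs shorter than $n-2$; there are fewer than $2^{n-2}$. At the start, and whenever one halts, select a new pair of $n$-bit strings:

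- $x$ is the first string that has been neither printed nor previously selected as a first coordinate.
- $y$ is the first string that has not been printed and differs from $\sigma(x)$ for every permutation $\sigma$ printed so far.

Each choice excludes fewer than $2^{n-1}$ strings, so it is always possible.

Take the last pair selected. Then $K(x),K(y)\ge n-2$, and every permutation that sends $x$ to $y$ has complexity at least $n-2$. Also $K(y\mid x)\stackrel+=0$, because one can run the procedure until $x$ is selected. Theorem 4.3 gives $r^*(M)\gtrsim n$ for every $M$.

If $K(M)\le2^n$, then $K(K(M))\lesssim\log K(M)$, and (1) gives the bound on $r(M)$. If $K(M)>2^n$, that bound follows from $r(M)\ge-O(1)$. ∎
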